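# Identification of ordered biRFSA languages when the order is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordered biRFSA languages, introduced by Latteux, Lemay, Roos and Terlutte, can be learned from positive data with a number of examples quadratic in the size $n$ of a minimal NFA. Both the definition and the learner use an order on words fixed in advance. We ask what it costs not to know this order. We prove that the union of these families, over all orders compatible with concatenation on the appropriate side, is still identifiable by a polynomial time algorithm. The cost lies in the number of examples. Over $k$ letters, an unknown order of the alphabet costs $k!$ examples and unknown weights of the letters cost $n^{k(k-1)/(k+1)}$. These bounds are tight up to factors $(k+1)n^2$ and $O_k(n^2)$ respectively. An unknown monomial order costs superpolynomially many examples, even over two letters. In particular we solve the identification problem for weakly ordered biRFSA languages. We also show that they have a consistent, conservative and prudent learner, and that prudence is NP-hard to achieve when the alphabet is part of the input.

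## 1 Introduction

This paper deals with identification in the limit from positive examples [9], in the form based on characteristic samples [10,11].

**Definition 1** *An algorithm $M$ identifies a family $\mathcal L$ if every $L\in\mathcal L$ has a finite subset $T$, called a characteristic sample, such that $M(S)$ represents $L$ for every finite $S$ with $T\subseteq S\subseteq L$.*

The bideterministic languages are the classical identifiable family of regular languages [3]. The biRFSA languages [12] generalize them by means of residual automata [8]. They have a canonical minimal NFA, and they coincide with the topological languages [14]. They are not identifiable as a whole, but Latteux, Lemay, Roos and Terlutte [11] found a polynomially identifiable subfamily. A biRFSA language is *ordered* when each state is characterized by the smallest word entering it and the smallest word leaving it.

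This property depends on the meaning of "smallest", and a sample does not say which order suits its target. The difficulty is noticed at the end of [11] for permutations of the alphabet. A language is called *weakly ordered* there if some permutation suits it, and the identification of these languages is left open. It does not follow from the ordered case, because a union of two identifiable families need not be identifiable [9]. We know of no later work on this problem.

We ask a more general question. *If the learner only knows that the order belongs to a given set, can it identify the target, and how many examples does it need?* Identification turns out to be always possible. The table gives the worst case cardinality of characteristic samples for targets with $n$ states over $k\ge2$ letters. We put $\alpha=k(k-1)/(k+1)$, and the implied constants depend on $k$.

| What is known of the order | Necessary | Sufficient |
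|---|---|---|
| it is alphabetic, for some order of the letters | $k!$ (if $n>\binom k2$) | $(k+1)\,n^2\,k!$ |
| it is given by weights of the letters | $\Omega(n^{\alpha})$ | $O(n^{\alpha+2})$ |
| it is monomial | $2^{\Omega(\sqrt{n/\log n})}$ | $k^{2n}$ |
| nothing | $k^{n-1}$ | $k^{2n}$ |

The lower bounds hold for every learner and every representation of its hypotheses. The upper bounds use words of length less than $2n$, and algorithms that are polynomial in the size of the sample for fixed $k$.

The sets $Q(L)$ and $Q'(S)$ used below, and the shape of the sample for one order, come from [11]. The idea of one finite set serving all orders is that of a universal Gröbner basis. Counting weight orders by means of a lattice polytope is also borrowed from that subject, see [4]. The lower bounds use Angluin's tell-tale argument [2].

## 2 Preliminaries

The alphabet $\Sigma$ has $k\ge2$ letters. Targets and samples are non empty. We write $u^{-1}L=\{v\mid uv\in L\}$ and $Lv^{-1}=\{u\mid uv\in L\}$ for the right and left residuals of $L$. For a state $q$ of an NFA $A=\langle\Sigma,Q,I,F,\delta\rangle$, the set $\mathsf{Pre}_q$ consists of the words leading from $I$ to $q$, and $\mathsf{Post}_q$ of those leading from $q$ to $F$.

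An NFA for $L$ is a *biRFSA* if every $\mathsf{Post}_q$ is a right residual of $L$ and every $\mathsf{Pre}_q$ is a left residual of $L$. In that case $L$ is a *biRFSA language*.

The states of the *canonical RFSA* of $L$ are the non empty right residuals that are not unions of other right residuals [8]. A state $q$ is initial if $q\subseteq L$ and final if $\varepsilon\in q$, and $q\in\delta(p,x)$ if $xq\subseteq p$. This automaton is trim, recognizes $L$, and satisfies $\mathsf{Post}_q=q$. The *number of states* of a biRFSA language is that of its canonical RFSA.

A couple $[u,v]$ is *characteristic* for $L$ if $uv\in L$ and $(Lv^{-1})(u^{-1}L)\subseteq L$. It *represents* the state $q$ if $u^{-1}L=\mathsf{Post}_q$ and $Lv^{-1}=\mathsf{Pre}_q$.

For a language $S$ and a finite set $C$ of couples, let $\mathcal A(S,C)$ be the NFA with set of states $C$ in which

- $[u,v]$ is initial if $v\in S$, and final if $u\in S$;
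- there is a transition $([u,v],x,[u',v'])$ if $uxv'\in S$.

**Lemma 2 ([11,12])** *Let $A$ be the canonical RFSA of a biRFSA language $L$.*

1. *Every state of $A$ is represented by some couple, and a couple is characteristic iff it represents a state of $A$.*
2. *Characteristic couples $[u,v]$ and $[u',v']$ represent the same state iff $uv'\in L$ and $u'v\in L$.*
3. *If $C$ consists of one couple representing each state, then $\mathcal A(L,C)$ is isomorphic to $A$.*

**PROOF.** Item 1 is Proposition 6 with Lemmas 8 and 12 of [11]. In item 2 the condition is clearly necessary. Conversely $uv'\in L$ gives $u'^{-1}L\subseteq u^{-1}L$, and $u'v\in L$ gives the other inclusion.

For item 3, let $[u,v]$ and $[u',v']$ represent $p$ and $q$. Then $uxv'\in L$ iff $ux\in\mathsf{Pre}_q$, which holds iff $x\,\mathsf{Post}_q\subseteq u^{-1}L=\mathsf{Post}_p$. Moreover $v\in L$ iff $\varepsilon\in\mathsf{Pre}_p$, and $u\in L$ iff $\varepsilon\in\mathsf{Post}_p$. □

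A *subword* of a word is obtained by erasing letters. Let $\mathrm{Min}(K)$ be the set of words of $K$ having no proper subword in $K$. Removing cycles from accepting paths gives the following fact.

**Lemma 3** *If $K$ is recognized by an NFA with $n$ states, then every word of $\mathrm{Min}(K)$ has length less than $n$.*

Given an NFA with $n$ states for $L$, this applies to each $\mathsf{Pre}_q$, each $\mathsf{Post}_q$ and each residual of $L$.

## 3 Orderings and ordered languages

**Definition 4** *An ordering is a pair $o=(<,\prec)$ of total orders on $\Sigma^*$ such that, for all words $u,u'$ and every letter $x$,*
$$u<ux,\qquad u<u'\Rightarrow ux<u'x,\qquad u\prec xu,\qquad u\prec u'\Rightarrow xu\prec xu'.$$

Erasing a letter makes a word smaller for both orders. By Lemma 3, every non empty regular language $K$ therefore has smallest words $\min_<K$ and $\min_\prec K$, and they belong to $\mathrm{Min}(K)$.

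We shall consider three sets of orderings, each contained in the next.

- An *alphabetic* ordering comes from an order on $\Sigma$. Words are compared by length, then lexicographically, from the left for $<$ and from the right for $\prec$. These are the orderings of [11].
- A *weighted* ordering gives each letter a positive real weight. Words are compared by total weight, and ties are broken by an alphabetic ordering.
- An ordering is *monomial* if both orders are compatible with concatenation on both sides.

**Definition 5** *A couple $[u,v]$ is an $o$-corner of $L$ if $uv\in L$, $u=\min_<(Lv^{-1})$ and $v=\min_\prec(u^{-1}L)$. A biRFSA language is $o$-ordered if every state of its canonical RFSA is represented by an $o$-corner. For a set $O$ of orderings, it is $O$-ordered if it is $o$-ordered for some $o\in O$.*

For an alphabetic $o$ this is Definition 19 of [11]. The weakly ordered languages are obtained when $O$ is the set of the $k!$ alphabetic orderings.

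We denote by $Q_o(L)$ the set of $o$-corners of $L$. For any set $C$ of couples, $C'$ denotes the set of those $[u,v]\in C$ such that every prefix of $u$ is the first component of a couple of $C$. This defines $Q'_o(L)$.

The next lemma does not assume that $L$ is ordered. This matters because we shall have to try orderings that do not suit the target.

**Lemma 6** *Let $A$ be a trim NFA with $n$ states recognizing $L$, and let $o$ be an ordering. Put $s_q=\min_<\mathsf{Pre}_q$ and $t_q=\min_\prec\mathsf{Post}_q$.*

1. *The $\prec$-smallest word of a non empty right residual of $L$ is some $t_q$. The $<$-smallest word of a non empty left residual is some $s_q$.*
2. *If $[u,v]$ is an $o$-corner with $u\in\mathsf{Pre}_q$ and $v\in\mathsf{Post}_q$, then $[u,v]=[s_q,t_q]$. Hence $|Q_o(L)|\le n$.*
3. *The set of the words $s_q$ is prefix-closed, and the set of the words $t_q$ is suffix-closed.*

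**PROOF.** Right residuals are unions of sets $\mathsf{Post}_q$, and left residuals are unions of sets $\mathsf{Pre}_q$. This gives item 1. In item 2 we have $s_q\le u$ and $s_qv\in L$, so $s_q=u$. Symmetrically $t_q=v$.

For item 3, let $s_q=ux$ with $x\in\Sigma$. There is a transition $(p,x,q)$ with $u\in\mathsf{Pre}_p$. Then $s_px\in\mathsf{Pre}_q$ and $s_px\le ux$, so $s_p=u$. Suffixes are treated symmetrically. □

In particular, if $L$ is $o$-ordered, then $Q'_o(L)=Q_o(L)$ consists of exactly one couple representing each state of the canonical RFSA.

A *factorization* of $L$ is a pair $(u,v)$ with $uv\in L$. We say that $[s,t]$ *covers* it if $ut\in L$ and $sv\in L$.

**Lemma 7** *A regular language $L$ is $o$-ordered iff each of its factorizations is covered by a characteristic $o$-corner.*

**PROOF.** Suppose $L$ is $o$-ordered and $uv\in L$. Some state $q$ of the canonical RFSA has $u\in\mathsf{Pre}_q$ and $v\in\mathsf{Post}_q$. The corner representing $q$ covers $(u,v)$.

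Conversely, let $C$ be the finite set of characteristic $o$-corners, and let $B=\mathcal A(L,C)$. We show by induction on $|w|$ that $w$ leads to $[s,t]$ in $B$ iff $wt\in L$. For $w=\varepsilon$ this is the definition of the initial states. By induction, $wx$ leads to $[s,t]$ iff some $[s',t']\in C$ satisfies $wt'\in L$ and $s'xt\in L$. This implies $wxt\in L$, because $[s',t']$ is characteristic. The converse follows by covering $(w,xt)$.

The same argument applied to $(w,\varepsilon)$ shows that $B$ recognizes $L$. Thus $\mathsf{Pre}_{[s,t]}=Lt^{-1}$, and symmetrically $\mathsf{Post}_{[s,t]}=s^{-1}L$, so $L$ is a biRFSA language. Finally, if $[u,v]$ represents a state of the canonical RFSA, then a couple of $C$ covering $(u,v)$ represents the same state, by Lemma 2. □

**Example 8** *In a trim bideterministic automaton, the sets $\mathsf{Pre}_q$ are pairwise disjoint, and so are the sets $\mathsf{Post}_q$. The factorizations split into blocks $\mathsf{Pre}_q\times\mathsf{Post}_q$, and the block of $q$ is covered by the characteristic corner $[s_q,t_q]$. So a bideterministic language is $o$-ordered for every $o$.*

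## 4 Identification without information on the ordering

There are uncountably many orderings, but all of them extend the subword order. This is enough for identification.

**Proposition 9** *The family of the languages that are $o$-ordered for at least one ordering $o$ is identified by an algorithm whose time is polynomial in the size of the sample, uniformly in the alphabet. For a target $L$ with $n$ states, $L\cap\Sigma^{\le 2n-1}$ is a characteristic sample, from which the algorithm builds the canonical RFSA.*

**PROOF.** Let $W(S)$ be the set of couples $[u,v]$ with $v\in\mathrm{Min}(u^{-1}S)$ and $u\in\mathrm{Min}(Sv^{-1})$. The algorithm is as follows.

> $U,V$ := the sets of first and second components of $W'(S)$
> $C:=\emptyset$
> **for each** $[u,v]\in W'(S)$ **do**
> &emsp;**if** (a) for all $u'\in U$ and $v'\in V$, $u'v\in S$ and $uv'\in S$ imply $u'v'\in S$
> &emsp;**and** (b) no $[u',v']\in C$ has $uv'\in S$ and $u'v\in S$
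> &emsp;**then** add $[u,v]$ to $C$
> **return** $\mathcal A(S,C)$

It runs in polynomial time, since it only handles factorizations of $S$. Now let $L$ be $o$-ordered with $n$ states, and let $L\cap\Sigma^{\le2n-1}\subseteq S\subseteq L$.

We first show that $W'(S)=W'(L)$. If $|u|\le n$, Lemma 3 gives $\mathrm{Min}(u^{-1}L)\subseteq u^{-1}S\subseteq u^{-1}L$. Hence $\mathrm{Min}(u^{-1}S)=\mathrm{Min}(u^{-1}L)$, and these words have length less than $n$. Likewise $\mathrm{Min}(Sv^{-1})=\mathrm{Min}(Lv^{-1})$ if $|v|\le n$. So $W(S)$ and $W(L)$ have the same couples with $|u|\le n$. By Lemma 3, none of these has $|u|=n$. Therefore no longer first component occurs in $W'(S)$ or $W'(L)$, and the two sets are equal.

It follows that the words of $U$ and $V$ have length less than $n$. Every test made in (a), in (b) or in building $\mathcal A(S,C)$ thus has the same answer for $S$ as for $L$. Moreover $Q_o(L)\subseteq W'(L)$, because $Q_o(L)\subseteq W(L)$ and $Q_o(L)=Q'_o(L)$.

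Next we show that (a) holds iff $[u,v]$ is characteristic for $L$. A characteristic couple clearly satisfies (a). Conversely assume (a), and let $yv\in L$ and $uz\in L$. Choose corners $[s,t]$ and $[s',t']$ of $Q_o(L)$ covering $(y,v)$ and $(u,z)$ respectively. They are characteristic. From $sv\in L$ and $ut'\in L$, condition (a) gives $st'\in L$. With $yt\in L$ this gives $yt'\in L$, and with $s'z\in L$ we get $yz\in L$.

By Lemma 2, the set $C$ therefore ends with exactly one couple for each state, and the output is the canonical RFSA. □

This sample has fewer than $k^{2n}$ words, which gives the last two upper bounds of the table.

## 5 Polynomial identification for alphabetic and weighted orderings

We now let the learner try every ordering of a set $O$ and choose among the resulting automata. The choice will require no test of inclusion between their languages.

**Definition 10** *Let $L$ be a biRFSA language. For an ordering $o$, let $s_q$ and $t_q$ be the words of Lemma 6 for the canonical RFSA of $L$. We put*
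$$S_L^o=L\cap\{s_p\,x\,t_q\mid p,q\in Q,\ x\in\Sigma\cup\{\varepsilon\}\},\qquad S_L^O=\bigcup_{o\in O}S_L^o .$$

These words have length less than $2n$, so $S_L^O$ is finite for every $O$. When $o$ is alphabetic and $L$ is $o$-ordered, item 3 of Lemma 6 shows that $S_L^o$ is the sample $S_L$ of [11].

**Lemma 11** *Let $L$ be a biRFSA language whose canonical RFSA $A$ has $n$ states, and let $o$ be any ordering.*

1. *If $S_L^o\subseteq S\subseteq L$, then $Q'_o(S)=Q'_o(L)$.*
2. *If $|Q'_o(L)|=n$ and $K$ is any language containing $S_L^o$, then $\mathcal A(K,Q'_o(L))$ is a copy of $A$, possibly with additional transitions and with more states made initial or final.*

**PROOF.** For item 1, consider a word $u=s_px$ with $x\in\Sigma\cup\{\varepsilon\}$. If $u^{-1}L$ is empty, neither $L$ nor $S$ has a corner with first component $u$. Otherwise Lemma 6 gives states $q$ and $r$ with $\min_\prec(u^{-1}L)=t_q$ and $\min_<(Lt_q^{-1})=s_r$. The words $ut_q$ and $s_rt_q$ are in $S$, so these two minima are the same for $S$ as for $L$. In both cases, $S$ and $L$ have the same corners with first component $u$.

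The word $\varepsilon$ is some $s_p$, and so is the first component of every corner of $L$. Item 1 follows by induction on the length of first components.

In item 2, the map $q\mapsto[s_q,t_q]$ is a bijection onto $Q'_o(L)$, by Lemma 6. A transition $(p,x,q)$ of $A$ gives $s_pxt_q\in K$. If $q$ is initial, then $t_q=s_qt_q\in K$. If $q$ is final, then $s_q=s_qt_q\in K$. □

We call $|I|+|F|+|\delta|$ the *number of arrows* of an automaton.

**Lemma 12** *Let $L$ be $O$-ordered and let $S_L^O\subseteq S\subseteq L$. Among the automata $B_o=\mathcal A(S,Q'_o(S))$ with $o\in O$, keep those with the most states, and then choose one with the fewest arrows. The result is the canonical RFSA $A$ of $L$.*

**PROOF.** By Lemmas 6 and 11, every $B_o$ has at most $n$ states, and those with $n$ states contain a copy of $A$. If $L$ is $o$-ordered, then $B_o$ has $n$ states. It is moreover contained in $\mathcal A(L,Q_o(L))$, which is isomorphic to $A$, so it is exactly a copy of $A$. The chosen automaton therefore contains a copy of $A$ and has no further state or arrow. □

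**Proposition 13** *The weakly ordered biRFSA languages are identifiable in time $k!$ times a polynomial in the size of the sample, with characteristic samples of at most $(k+1)\,n^2\,k!$ words.*

**PROOF.** Apply Lemma 12 to the $k!$ alphabetic orderings. Each $S_L^o$ has at most $(k+1)n^2$ words. □

There are infinitely many weighted orderings, and we have to count their contributions to the sample. We use the following theorem of Bárány and Larman [6], which extends a bound of Andrews [1] on vertices.

*For fixed $k\ge 2$, a polytope of $\mathbb R^k$ with integer vertices and volume $V>0$ has $O(V^{(k-1)/(k+1)})$ faces of all dimensions.*

**Proposition 14** *Fix $k$, and let $O$ be the set of weighted orderings. The $O$-ordered languages are identifiable in polynomial time, with characteristic samples of $O(n^{\alpha+2})$ words.*

**PROOF.** Let $\pi(w)\in\mathbb N^k$ count the occurrences of each letter in $w$. For a vector of weights $\omega$, the weight of $w$ is $\omega\cdot\pi(w)$.

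Fix two states $p$ and $q$. Let $P$ be the convex hull of the vectors $\pi(u)$ with $u\in\mathsf{Pre}_p$ and $|u|<n$. Define $P'$ in the same way from $\mathsf{Post}_q$. The lightest words of $\mathsf{Pre}_p$ belong to $\mathrm{Min}(\mathsf{Pre}_p)$, so they have length less than $n$. The set of these words is thus determined by the face of $P$ on which $\omega$ is minimal. The same holds for $\mathsf{Post}_q$ and $P'$.

Consider the Minkowski sum $R=P+P'+[0,1]^k$. Its normal fan refines those of $P$ and $P'$, so the face of $R$ on which $\omega$ is minimal determines the two faces above. The polytope $R$ has integer vertices, and its volume lies between $1$ and $(2n)^k$. It therefore has $O(n^\alpha)$ faces. As there are $k!$ ways to break ties, the pair $(s_p,t_q)$ takes $O(n^\alpha)$ values when $o$ ranges over $O$. Hence $|S_L^O|=O(n^{\alpha+2})$.

It remains to list the automata of Lemma 12. The automaton $B_o$ depends only on the order of the letters and on the signs of the numbers $\omega\cdot(\pi(u)-\pi(u'))$, where $u$ and $u'$ are prefixes or suffixes of words of $S$. For fixed $k$, a set of $N$ linear forms has $O(N^k)$ sign patterns. Those realized by a positive $\omega$ can be listed in polynomial time, by adding the forms one at a time and solving linear programs. □

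**Example 15** *The sample $a+b+ab$ is used in [11] to show that two orders of the alphabet may give incomparable hypotheses. Take the target $L=(a+b)b^*$, which has two states. The order $a<b$ contributes $a+b+ab$ to its sample, and the order $b<a$ adds $b^2+b^3$. From any sample of $L$ containing these five words we obtain:*

| order | $Q'_o(S)$ | transitions | language of $B_o$ |
|---|---|---|---|
| $a<b$ | $[\varepsilon,a],\ [a,\varepsilon]$ | 3 | $(a+b)b^*$ |
| $b<a$ | $[\varepsilon,b],\ [b,\varepsilon]$ | 6 | $(a+b)^+$ |

*Both automata have one initial and one final state, so the first is chosen.*

## 6 Lower bounds on characteristic samples

All our lower bounds come from one observation: a bideterministic language remains ordered when its smallest word is removed.

**Lemma 16** *Let $L$ be a bideterministic language with at least two words, and let $o$ be an ordering such that $\min_<L$ and $\min_\prec L$ are the same word $w$. Then $L\setminus\{w\}$ is $o$-ordered. Consequently, if $M$ identifies the $o$-ordered languages, every characteristic sample of $L$ for $M$ contains $w$.*

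**PROOF.** Put $H=L\setminus\{w\}$, and consider the blocks of Example 8. Let $w=uv$ with $(u,v)$ in the block of $q$. Then $s_qv\in L$ and $s_qv\le w$, so $u=s_q$. Symmetrically $v=t_q$. The factorizations of $H$ are thus obtained by deleting the single pair $(s_q,t_q)$ from some of the blocks.

Suppose that a block is untouched, or that $\mathsf{Pre}_q$ or $\mathsf{Post}_q$ is a singleton. What remains of the block is then empty or a product $X\times Y$. In the latter case it is covered by the characteristic corner $[\min_<X,\min_\prec Y]$.

In every other block, let $s'$ and $t'$ be the second smallest words of $\mathsf{Pre}_q$ and $\mathsf{Post}_q$. We have
$$Ht'^{-1}=\mathsf{Pre}_q,\quad s_q^{-1}H=\mathsf{Post}_q\setminus\{t_q\},\quad Ht_q^{-1}=\mathsf{Pre}_q\setminus\{s_q\},\quad s'^{-1}H=\mathsf{Post}_q .$$
So $[s_q,t']$ and $[s',t_q]$ are characteristic corners of $H$, and together they cover what remains of the block. By Lemma 7, $H$ is $o$-ordered.

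Let $T$ and $T_H$ be characteristic samples of $L$ and $H$. If $w\notin T$, then $T\cup T_H\subseteq H\subseteq L$. The output $M(T\cup T_H)$ would have to represent both $H$ and $L$. □

We apply this lemma to the following languages. A *chain* is a product $\{x_1,y_1\}\cdots\{x_m,y_m\}$, where $x_i$ and $y_i$ are non empty words with different first letters and different last letters. Putting $m$ pairs of parallel paths in series gives a bideterministic automaton for it, with $1+\sum_i(|x_i|+|y_i|-1)$ states.

Say that a monomial ordering *selects* $(z_1,\dots,z_m)$ if each $z_i$ is the smaller of $x_i$ and $y_i$ for both of its orders. Then $z_1\cdots z_m$ is the smallest word of the chain for both orders. Different selections give different words, because the automaton is deterministic. Lemma 16 thus yields:

**Lemma 17** *Let $O$ be a set of monomial orderings, and let $M$ identify the $O$-ordered languages. If the orderings of $O$ make $N$ different selections in a chain, then every characteristic sample of this chain for $M$ has at least $N$ words.*

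**Example 18** *Give $a$ and $b$ the weights $1$ and $3$. By Lemma 16, the language $H=\{a^2,b\}^2\setminus\{a^4\}=a^2b+ba^2+b^2$ is ordered for these weights. It is not weakly ordered. Indeed, for an alphabetic ordering, the only corner that can cover $(a^2,b)$ is $[b,b]$, and this couple is not characteristic because $a^4\notin H$.*

In the next three statements, a family *requires $N$ examples* if it contains a language with at most $n$ states whose characteristic samples have at least $N$ words, for every algorithm identifying the family.

**Proposition 19** *The weakly ordered languages require $k!$ examples when $n>\binom k2$. The languages ordered for at least one ordering require $k^{n-1}$ examples when $n\ge2$.*

**PROOF.** For the first claim, take the chain whose factors are all the pairs of distinct letters. It has $\binom k2+1$ states, and the $k!$ alphabetic orderings make different selections.

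For the second, take the bideterministic language $\Sigma^{n-1}$ and any word $w$ in it. Define $<$ by length and then lexicographically from the left, with a separate order of the letters for each position. At position $i<n$, let the $i$-th letter of $w$ be the smallest. Define $\prec$ in the same way, reading and counting positions from the right. This is an ordering, and $w$ is the smallest word of $\Sigma^{n-1}$ for both orders. So Lemma 16 applies to every $w$. □

For weights we use two known results. The first is due to Bárány, Harcos, Pach and Tardos [5].

*For fixed $k\ge 2$, the integer points of the ball of radius $r$ around the origin of $\mathbb R^k$ span $\Theta(r^{k(k-1)})$ linear subspaces of dimension $k-1$.*

The second is that a real arrangement of hyperplanes has at least as many regions as it has flats, that is, non empty intersections of hyperplanes. Indeed Zaslavsky's formula [15] expresses the number of regions as a sum with one positive integer for each flat.

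**Proposition 20** *For fixed $k$, the languages ordered for a weighted ordering require $\Omega(n^\alpha)$ examples.*

**PROOF.** Let $G$ be the set of non zero integer vectors of norm at most $r$, and consider the hyperplanes $g^\perp$ for $g\in G$. Each subspace of dimension $k-1$ spanned by vectors of $G$ has a flat as its orthogonal complement. So the arrangement has $\Omega(r^{k(k-1)})$ regions. It contains the coordinate hyperplanes and is invariant under changes of sign of the coordinates. Hence a fraction $2^{-k}$ of its regions lie in the positive orthant.

For each $g\in G$ having both a positive and a negative coordinate, choose words $x_g$ and $y_g$ with no letter in common such that $\pi(x_g)-\pi(y_g)=g$. There are $O(r^k)$ such pairs, of length $O(r)$. Their product is a chain with $O(r^{k+1})$ states.

A vector $\omega$ inside a region of the positive orthant selects $x_g$ or $y_g$ according to the sign of $\omega\cdot g$. Two such regions are separated by some $g^\perp$. This hyperplane meets the open orthant, so $g$ has coordinates of both signs, and the two selections differ. We conclude by Lemma 17, with $r$ proportional to $n^{1/(k+1)}$. □

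One might hope that the polynomial bound of Proposition 14 extends to all monomial orderings. It does not.

**Proposition 21** *The languages ordered for a monomial ordering require $2^{\Omega(\sqrt{n/\log n})}$ examples, even over two letters.*

**PROOF.** We use the classical orders given by the Magnus transformation. For this transformation and for free Lie algebras, see [13]. Let $\varphi$ be the morphism from $\Sigma^*$ to the real polynomials in non commuting variables defined by $\varphi(x)=1+x$ for $x\in\Sigma$. It is injective. For $u\ne v$, let $D(u,v)$ be the non zero homogeneous component of lowest degree of $\varphi(u)-\varphi(v)$.

In each degree, choose an ordered basis of the homogeneous polynomials, taking the letters in degree one. Call a non zero homogeneous polynomial positive if its first non zero coordinate is positive, and put $v<u$ if $D(u,v)$ is positive. This is a total order. Every $\varphi(w)$ has constant term $1$, so $D(wuw',wvw')=D(u,v)$. Also $D(x,\varepsilon)=x$ is positive. Hence $(<,<)$ is a monomial ordering, whatever the bases chosen in degrees two and more.

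Fix two letters $a$ and $b$. Following the pattern of Mal'cev's identities for nilpotent semigroups, define
$$\Pi_1=\{(a,b)\},\qquad \Pi_{d+1}=\{(xcy,\ ycx)\mid (x,y)\in\Pi_d,\ c\in\{a,b\}\}.$$
The two words of a pair of $\Pi_d$ have length $2^d-1$, different first letters and different last letters. With $\Delta=\varphi(x)-\varphi(y)$, we have
$$\varphi(xcy)-\varphi(ycx)=\Delta\,(\varphi(cy)-1)-(\varphi(yc)-1)\,\Delta .$$
By induction, for $(x,y)\in\Pi_d$, the polynomial $\Delta$ has no term of degree less than $d$. Let $\Delta_d$ be its component of degree $d$, and let $E_d$ be the span of all these components.

The component of degree $d+1$ of the displayed polynomial is the commutator $\Delta_d\ell_c-\ell_c\Delta_d$, where $\ell_c$ is the sum of the letters of $yc$, with multiplicities. If $y$ has $i$ letters $a$ and $j$ letters $b$, then $\ell_a$ and $\ell_b$ have determinant $i+j+1\neq0$ in the basis $a,b$. Thus $E_{d+1}$ is spanned by the commutators of the elements of $E_d$ with $a$ and $b$.

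In particular $E_2$ is spanned by $ab-ba$. It follows that, for $d\ge2$, $E_d$ is the component of degree $d$ of the free Lie algebra on $a,b$. By Witt's formula, its dimension $m$ is asymptotic to $2^d/d$.

Choose $m$ pairs of $\Pi_d$ whose components $\Delta_d$ are linearly independent, and form their chain. These components, with arbitrary signs, can be completed to a basis in degree $d$. So all $2^m$ selections are made by monomial orderings. The chain has at most $m2^{d+1}$ states. For the largest $d$ with $m2^{d+1}\le n$ we have $m=\Theta(\sqrt{n/\log n})$, and Lemma 17 concludes. □

## 7 Consistent, conservative and prudent identification

On a sample that is not characteristic, the previous algorithms may return a language outside the family, or one that misses some examples. The last paragraph of [11] asks for a learner of ordered languages without these defects. We construct one, for a known as well as an unknown order of the alphabet. Here $M(S)$ also denotes the language of the output.

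**Proposition 22** *Let $O$ be a non empty set of alphabetic orderings. There is an algorithm $M$ such that*

1. *$M(S)$ contains $S$ (consistency) and is $O$-ordered (prudence);*
2. *if $L$ is $O$-ordered and $S_L^O\subseteq S\subseteq L$, then $M(S)=L$;*
3. *if $S\subseteq S'\subseteq M(S)$, then $M(S')=M(S)$ (conservativeness).*

**PROOF.** We define a total order of preference on the $O$-ordered languages, and let $M(S)$ be the preferred one among those containing $S$.

Given a regular language $L$ and $o\in O$, call a word $u$ *examined* if each of its proper prefixes is the first component of an $o$-corner of $L$. There are finitely many such words. If $u$ is examined and $u^{-1}L\ne\emptyset$, put
$$g_L^o(u)=\bigl(v,\ \min{}_<(Lv^{-1})\bigr),\qquad\text{where } v=\min{}_\prec(u^{-1}L).$$
Otherwise put $g_L^o(u)=\infty$. Then $[u,v]\in Q'_o(L)$ iff $g_L^o(u)=(v,u)$. So the values of $g_L^o$ on the proper prefixes of $u$ determine whether $u$ is examined.

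Values are compared lexicographically, by $\prec$ and then by $<$, with $\infty$ on top. Two functions are compared at the $<$-smallest word where they differ. We prefer the language whose tuple $(g_L^o)_{o\in O}$ is lexicographically larger. If the tuples are equal, we prefer the language whose canonical RFSA has fewer arrows. Remaining ties are broken by a fixed enumeration of the canonical automata.

*Claim. If $L\ne K$ are $O$-ordered and $S_L^O\subseteq K$, then $L$ is preferred to $K$.*

Suppose that $g_L^o$ and $g_K^o$ first differ at $u$. Then $u$ is examined for both languages, so it has the form $s_px$ for $L$, with $x\in\Sigma\cup\{\varepsilon\}$. Either $g_L^o(u)=\infty$, or $g_L^o(u)=(t_q,s_r)$ with $ut_q$ and $s_rt_q$ in $S_L^o\subseteq K$. In both cases $g_K^o(u)$ is the smaller value. Thus $g_K^o\le g_L^o$ for every $o$.

Suppose now that all these functions are equal. Then $Q'_o(L)=Q'_o(K)$ for every $o$. The two languages have the same number of states, namely $\max_o|Q'_o(L)|$. Choose $o$ such that $K$ is $o$-ordered. Its canonical RFSA is $\mathcal A(K,Q'_o(L))$, which contains a copy of that of $L$ by Lemma 11. Since $K\ne L$, it has more arrows. This proves the claim.

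Next we show that a preferred language containing $S$ exists and can be computed. Let $m$ be the greatest length of a word of $S$, and let $L\supseteq S$ be $o$-ordered, with canonical RFSA $A$. Let $B$ be the restriction of $A$ to the states $q$ with $|s_qt_q|\le m$, and let $H\subseteq L$ be its language. The words $s_q$ are distinct, so $B$ has at most $|\Sigma^{\le m}|$ states.

As $o$ compares lengths first, every accepting path of $A$ of length at most $m$ stays in $B$. Hence $S\subseteq H$, and each state $q$ of $B$ is still entered by $s_q$ and left by $t_q$ in $B$. The couples $[s_q,t_q]$ of these states are therefore corners of $H$, and they cover all its factorizations.

They are also characteristic for $H$. Let $ut_q\in H$. If $u=\varepsilon$, then $q$ is initial. If $u=u'x$ with $x\in\Sigma$, let $p$ be the state reached after $u'$ on an accepting path of $ut_q$ in $B$. Then $s_pxt_q\in L$, so $(p,x,q)$ is a transition of $A$, hence of $B$. In both cases $u$ leads to $q$ in $B$. Symmetrically, if $s_qv\in H$, then $v$ is accepted from $q$ in $B$. So $uv\in H$.

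By Lemma 7, $H$ is $o$-ordered. By the claim, it is equal or preferred to $L$. It thus suffices to search among the languages of NFAs with at most $|\Sigma^{\le m}|$ states. There are finitely many, $\Sigma^*$ is a candidate, and all the tests involved are decidable.

Property 1 holds by construction, and property 2 follows from the claim. For property 3, every candidate for $S'$ is a candidate for $S$, and $M(S)$ is one of them. □

When $O$ has one element, $S_L^O$ is the sample of [11], and these are the properties requested there. The algorithm is an exhaustive search and is not polynomial. For weakly ordered languages over unbounded alphabets, prudence alone is an obstacle to efficiency.

**Proposition 23** *When the alphabet is part of the input, deciding whether a finite set of words is weakly ordered is NP-complete. Unless $\mathrm P=\mathrm{NP}$, no algorithm polynomial in the sizes of the sample and of the alphabet identifies the weakly ordered languages while always returning an NFA for such a language.*

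**PROOF.** For membership in NP, guess the order of the letters and check the condition of Lemma 7.

For hardness, take an instance of 3-SAT with three distinct variables in each clause. Variable $i$ receives two letters $a_i$ and $b_i$, and an order of the letters makes it true if $a_i<b_i$. For a clause on the variables $i,j,l$, put $P=\{a_i,b_i\}\{a_j,b_j\}\{a_l,b_l\}$. There is one word $f\in P$ such that the clause is false iff $\min_<P=f$.

Give the clause private letters $c,c',d,d'$, and a private letter $e_z$ for each of the seven proper prefixes $z$ of the words of $P$. Let $L$ be the union, over all clauses, of the sets
$$cPd\ \cup\ \{cfd',\ c'd'\}\ \cup\ \{cze_z\mid z\text{ a proper prefix of a word of }P\}.$$

Fix an alphabetic ordering. No word of $L$ is a proper prefix or a proper suffix of another. So $[\varepsilon,\min_\prec L]$ and $[\min_<L,\varepsilon]$ are characteristic corners, and they cover the factorizations having an empty component. The factorizations $(cz,v)$ are covered by the characteristic corner $[cz,e_z]$, and the factorizations $(u,d')$ by the characteristic corner $[c',d']$.

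There remain the factorizations $(cw,d)$ with $w\in P$. If $w_0=\min_<P$ differs from $f$, they are covered by the characteristic corner $[cw_0,d]$. If $\min_<P=f$, take $w\ne f$. A corner covering $(cw,d)$ must have second component $d$, so it must be $[cf,d]$. This couple is not characteristic, because $cwd$ and $cfd'$ are in $L$ while $cwd'$ is not. Thus $L$ is weakly ordered iff the formula is satisfiable.

Finally, let $M$ be an algorithm as in the statement. For a finite set $L$, we have $M(L)=L$ iff $L$ is weakly ordered. Equality between the language of an NFA and a finite list of words can be tested in polynomial time, so $M$ would give $\mathrm P=\mathrm{NP}$. □

By contrast, the algorithm of Proposition 9 is polynomial uniformly in the alphabet. From a characteristic sample it finds the language without finding an order that suits it.

## 8 Conclusion and Prospects

The order in the definition of ordered biRFSA languages plays two separate roles. Its existence makes the languages identifiable, and knowledge of it reduces the number of examples. Over a fixed alphabet, polynomially many examples suffice when the order is known up to a permutation or a weighting of the letters. They do not suffice when it is only known to be monomial.

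Three questions remain open. The first is the exact exponent for weighted orderings, which lies between $\alpha$ and $\alpha+2$. The second is whether monomial orderings require $2^{\Omega(n)}$ examples. The third is whether, for a fixed alphabet and a fixed order, the three properties of Proposition 22 can be obtained in polynomial time.

## References

[1] G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.*, 106:270–279, 1963.

[2] D. Angluin. Inductive inference of formal languages from positive data. *Inform. Control*, 45:117–135, 1980.

[3] D. Angluin. Inference of reversible languages. *J. ACM*, 29(3):741–765, 1982.

[4] E. Babson, S. Onn, and R. Thomas. The Hilbert zonotope and a polynomial time algorithm for universal Gröbner bases. *Adv. Appl. Math.*, 30:529–544, 2003.

[5] I. Bárány, G. Harcos, J. Pach, and G. Tardos. Covering lattice points by subspaces. *Period. Math. Hungar.*, 43:93–103, 2001.

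[6] I. Bárány and D. G. Larman. The convex hull of the integer points in a large ball. *Math. Ann.*, 312:167–181, 1998.

[7] C. Choffrut and J. Karhumäki. Combinatorics of words. In *Handbook of Formal Languages*, volume 1. Springer, 1997. (Background on orders on words.)

[8] F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. In *STACS 2001*, LNCS 2010, pages 144–157. Springer, 2001.

[9] E. M. Gold. Language identification in the limit. *Inform. Control*, 10:447–474, 1967.

[10] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[11] M. Latteux, A. Lemay, Y. Roos, and A. Terlutte. Identification of biRFSA languages. *Theoretical Computer Science*, 356:212–223, 2006.

[12] M. Latteux, Y. Roos, and A. Terlutte. Minimal NFA and biRFSA languages. *RAIRO Theor. Inform. Appl.*, 43(2):221–237, 2009.

[13] M. Lothaire. *Combinatorics on Words*, chapters 5 and 6. Addison-Wesley, 1983.

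[14] R. Myers, S. Milius, and H. Urbat. Nondeterministic syntactic complexity. In *FoSSaCS 2021*. arXiv:2101.03039.

[15] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.*, no. 154, 1975.
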